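# Sublinear Subsidies Need Not Ruin Multi-Agent Learning: A Product Law for Poisoning Smooth Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Cheng, Wei and Xu (2025) showed that a sublinear amount of utility poisoning derails bandit learning in strongly monotone games, and that faster dynamics are cheaper to attack. We determine how this trade-off depends on the *sign* of the corruption. We consider smooth games on fixed action sets, and an attacker who may add a total of $S$ in subsidies and subtract a total of $F$ in fines over $T$ rounds. For every $\alpha\le 1/4$, we construct an uncoupled, turn-taking dynamics that knows neither budget. On polytopes, its last-iterate squared error is
$$O(T^{-2\alpha})+\tilde O\Big(\frac{S+F}{T}+\frac{(S+F)F}{T^{2-2\alpha}}\Big).$$
An attacker who knows the game and the horizon forces both corruption terms, up to logarithms and a constant cap, on every dynamics with this uniform clean rate. Poisoning one agent is enough. For arbitrary convex action sets, we find exactly which polynomial budgets force a non-vanishing error. In particular, one dynamics with $\alpha=1/4$ withstands every $o(T)$ subsidy budget. An example on a circular cone shows that the polytope rate itself does not extend to all convex sets.

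## 1 Introduction

A learning agent often sees nothing but its own payoff, so whoever can alter that payoff can influence what it learns. This power is usually asymmetric. A regulator or a rival firm can easily pay a producer, but taking money from the producer requires authority or sabotage. A single corruption budget treats these two operations alike. It is natural to ask how much of each an attack needs.

Yao et al. (2025) studied the single-budget problem in strongly monotone games. When the squared distance to the Nash equilibrium (NE) decays as $t^{-2\alpha}$, their attack on one agent moves the limit at cost $O(T^{1-2\alpha/3})$. Their robustness guarantee covers budgets $T^\rho$ with $\rho<1-\alpha$. They concluded that efficiency and robustness conflict, and suggested that a benevolent planner might exploit this by incentivizing one agent. Their attack, however, both raises and lowers payoffs.

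We show that the trade-off depends on the ability to lower them. Fines can be exchanged for subsidies, but only at a fixed rate, because what matters is the product of the two budgets. If the fines fall polynomially below $T^{1-2\alpha}$, no sublinear subsidy makes up for them.

We make three contributions, all for smooth games and for budgets counted over a given horizon. (1) We give single-agent attacks on every dynamics with uniform rate $t^{-2\alpha}$ (Theorem 1). (2) We construct a dynamics that matches these attacks on polytopes, up to logarithms and for all budgets at once (Theorem 2). On arbitrary convex action sets, budgets $S=T^{\rho_S}$ and $F=T^{\rho_F}$ with exponents below one force a non-vanishing error on every such dynamics exactly when
$$\rho_F+\max\{\rho_S,\rho_F\}\ge 2-2\alpha.$$
(3) On polytopes, we find the largest sign-blind budget that preserves the clean cumulative error up to logarithms. Its exponent is $(1-\alpha)(1-2\alpha)$. Yao et al. placed this *absolute robustness* threshold between $1-3\alpha$ and $(1-2\alpha/3)(1-2\alpha)$.

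**Related Work.** Bravo et al. (2018) and Ba et al. (2024) established clean convergence rates for bandit learning in these games. From Yao et al. (2025) we borrow two ideas: simulating a second monotone game, and concentrating an attack on a prefix of the horizon. Cheng et al. (2024) prove a regret lower bound linear in the corruption for a single learner with concave utility. The price of an unknown budget in linear bandits was studied by Bogunovic et al. (2021) and He et al. (2022). All these corruption bounds are sign-blind. Tang et al. (2026) move equilibria by a different mechanism, correlated exploration.

The weakness of payments has precedents. Monderer & Tennenholtz (2004) show that only equilibria can be implemented at zero cost by nonnegative payments, and Zhang et al. (2023) use such payments to steer no-regret learners. Closest in spirit, Feng et al. (2020) show that standard finite-armed bandit algorithms lose only additively when arms inflate their own rewards. We add the exact interaction between the two budgets and the last-iterate rate in continuous games. Our defense selects a radius by consistency tests in the manner of Lepski (1990). Its analysis uses a discrete form of the classical bound on the slope of a nonnegative function (Glaeser, 1963).

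## 2 Preliminaries

There are $n$ agents. Each action set $\mathcal X_i\subset\mathbb R^{d_i}$ is compact and convex, has nonempty interior, and is scaled to have diameter at most $1$. Logarithms are in base $2$, and $a^{\pm}=\max\{\pm a,0\}$.

### 2.1 Smooth Monotone Games

Let $u_i$ be agent $i$'s utility, $v_i=\nabla_{x_i}u_i$, and $v=(v_1,\dots,v_n)$.

**Definition 1.** A game belongs to $\Gamma(\beta,L)$ if, for all profiles $x,x'$ and all $i$,
$$\langle v(x)-v(x'),x-x'\rangle\le-\beta\|x-x'\|^2,\qquad \|v(x)-v(x')\|\le L\|x-x'\|,\qquad \|v_i(x)\|\le L.$$

Such a game has a unique NE $x^*$, characterized by $\langle v(x^*),x-x^*\rangle\le0$ for all $x$. Linear Cournot competition on intervals is an example.

We fix $0<\beta<L$ and $\alpha\in(0,1/4]$, the range of rates in the trade-off of Yao et al. The letters $c,K$ denote positive constants that may change from line to line. They may depend on $n,\beta,L,\alpha$, the action sets and the dynamics, but never on $T,S,F$.

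### 2.2 Efficient Dynamics under Signed Poisoning

In round $t$ the agents play $x^{(t)}$, and agent $i$ observes only
$$u_i(x^{(t)})+\xi_{i,t}+c_{i,t}.$$
The noises $\xi_{i,t}$ are independent of one another and of the agents' randomness. They have mean zero, variance at most $1$, and a law that does not depend on the game. Zero noise is allowed. The attacker chooses $c_{i,t}$ after seeing the history, including round $t$. We write $\mathrm{Err}_t=\mathbb E\|x^{(t)}-x^*\|^2$.

**Definition 2.** An *$(S,F)$-attack* with horizon $T$ satisfies $\sum_{t\le T}\sum_i c_{i,t}^+\le S$ and $\sum_{t\le T}\sum_i c_{i,t}^-\le F$ almost surely.

**Definition 3.** A dynamics is *$\alpha$-efficient* if there is a constant $C$ such that, without attack, $\mathrm{Err}_t\le Ct^{-2\alpha}$ for all $t\ge1$ and all games in $\Gamma(\beta,L)$.

This is the $(\alpha,2)$-MAL property of Yao et al., with a constant that is uniform over the class.

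## 3 Vulnerability to Combined Subsidies and Fines

### 3.1 Exchanging Fines for Subsidies

Our attack adds $b+\delta s$ to one agent's utility, where $s$ is a coordinate centered at the shifted equilibrium. The tilt $\delta$ moves the equilibrium. The offset $b$ turns most of the fines into subsidies.

**Theorem 1.** *Fix an $\alpha$-efficient dynamics and a victim $k$.*

1. ***[Any interior equilibrium]*** *Fix a game in $\Gamma(\beta',L')$, where $\beta<\beta'\le L'<L$, with an interior NE. For all $T,S,F$, some $(S,F)$-attack on agent $k$ ensures*
$$\mathrm{Err}_t\ge c\min\Big\{1,\frac{S+F}{T}+\frac{SF}{T^{2-2\alpha}}\Big\}-KT^{-2\alpha}\qquad(T/2\le t\le T).$$
*Here $c,K$ may also depend on the game.*

2. ***[Equilibria near the boundary]*** *For all $T,F$, there are a game in $\Gamma(\beta,L)$ and a $(0,F)$-attack on agent $k$ with*
$$\mathrm{Err}_t\ge c\min\Big\{1,\frac{F^2}{T^{2-2\alpha}}\Big\}-KT^{-2\alpha}\qquad(T/2\le t\le T).$$

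The attacker knows the game and the horizon. About the dynamics it needs only $\alpha$ and $C$.

The product arises because fines are paid only when $|s|>b/\delta$. The second-moment bound then limits them to $O(\delta^2T^{1-2\alpha}/b)$, while the subsidies are $O(bT)$. Multiplying the two eliminates $b$. The proofs for this section are in Appendix A.

### 3.2 Two Obstacles to a Defense

First, a dynamics whose deviations have lighter tails gives the attacker a better exchange rate.

**Proposition 1.** *Suppose that, for some $2<p<1/\alpha$, a dynamics has clean rate $\mathbb E\|x^{(t)}-x^*\|^p\le Kt^{-p\alpha}$ throughout $\Gamma(\beta,L)$. Let $\rho_F\le\rho_S<1$ and $(p-1)\rho_S+\rho_F\ge p(1-\alpha)$. In any game as in Theorem 1(1), a single-agent $(T^{\rho_S},T^{\rho_F})$-attack forces $\mathrm{Err}_T\ge c$ for all large $T$.*

Second, a curved action set can hide a profitable direction among many unprofitable ones.

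**Proposition 2.** *Let $d\ge3$ and $\mathcal X_k=\{(y_0,y)\in\mathbb R\times\mathbb R^{d-1}:\|y\|\le y_0\le1/3\}$. For every $\alpha$-efficient dynamics and every $T$, there are a game in $\Gamma(\beta,L)$ and a $(KT^{1-\alpha},0)$-attack on agent $k$ with*
$$\mathrm{Err}_T\ge cT^{-4/(d-2)}-KT^{-2\alpha}.$$

## 4 The Exact Trade-Off Between Efficiency, Subsidies and Fines

We now describe **Multi-Scale Auditing (MSA)**, which is specified in Appendix B.1. The agents take turns according to a fixed timetable. In its turn, an agent first measures its payoff at its current action. It then probes all dyadic scales $R\ge r$, giving scale $R$ roughly a fraction $r^2/R^2$ of the rounds. It accepts a gradient estimate only if one affine function explains all scales and the resulting step has length at most $r$. Otherwise it doubles $r$.

Each agent uses only its own observations, and none knows $T$, $S$ or $F$.

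Put $\Lambda(a)=a\,(8+(\log(1/a))^+)^5$, with $\Lambda(0)=0$. This function is increasing and tends to $0$ as $a\to0$, and $\Lambda(a)/a$ is nonincreasing. Define
$$\Phi_T(P)=T^{-2\alpha}+\Lambda\Big(\frac{S+F}{T}\Big)+(1+\log T)^{10}\frac{P}{T^{2-2\alpha}}.$$

**Theorem 2.** *MSA is $\alpha$-efficient. For every game in $\Gamma(\beta,L)$, every $T$, and every $(S,F)$-attack on any number of agents, the following hold.*

1. ***[Polytopes]*** *If all action sets are polytopes, then $\mathrm{Err}_T\le K\Phi_T((S+F)F)$.*

2. ***[Convex sets]*** *For arbitrary action sets and every $\varepsilon>0$, we have $\mathrm{Err}_T\le\varepsilon+K_\varepsilon\Phi_T((S+F)F)$. The dynamics does not depend on $\varepsilon$.*

3. ***[Known interior region]*** *Suppose each agent is given a compact convex set $\mathcal Y_i\subset\operatorname{int}\mathcal X_i$ containing $x_i^*$. Then MSA with projections onto these sets satisfies $\mathrm{Err}_T\le K\Phi_T(SF)$, where $K$ also depends on the sets.*

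The proof rests on a one-sided inequality. Let $h$ be the error of a gradient estimate accepted in a turn of length $\Theta(N)$. Up to noise and logarithms, every probe $w$ at scale $R$ satisfies
$$-\langle h,w\rangle\lesssim \frac SN+\Big(1+\frac{F}{Nr^2}\Big)R^2.$$
Subsidies therefore enter as an offset, and fines enter as curvature. A line that lies below a parabola has squared slope at most a constant times the offset times the curvature. This gives the same product as the attack.

Theorem 1 matches the corruption terms in part 1. It also matches those in part 3, since Theorem 1(1) uses efficiency only on games whose NE is near $x^*$. By Proposition 2, no $\alpha$-efficient dynamics attains the bound of part 1 on circular cones of dimension $d>2+4/\alpha$.

We say that budgets $(S_T,F_T)$ *ruin* a dynamics if the supremum of $\mathrm{Err}_T$, over games in $\Gamma(\beta,L)$ and $(S_T,F_T)$-attacks, does not tend to zero.

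**Corollary 1.** *For arbitrary fixed action sets:*

1. *For $0\le\rho_S,\rho_F<1$, the budgets $(T^{\rho_S},T^{\rho_F})$ ruin every $\alpha$-efficient dynamics if and only if $\rho_F+\max\{\rho_S,\rho_F\}\ge2-2\alpha$.*
2. *The budgets $(S_T,0)$ ruin every $\alpha$-efficient dynamics if and only if $S_T$ is not $o(T)$.*

Theorem 1 gives both "if" statements, and Theorem 2(2) gives the converses. Equal budgets yield the exponent $1-\alpha$. For subsidies alone, the threshold does not depend on $\alpha$. By Proposition 1, a dynamics attaining this frontier cannot keep its uniform rate in any moment above the second, so heavy-tailed exploration is necessary.

We turn finally to cumulative error, the criterion behind absolute robustness in Yao et al. (2025, Appendix D).

**Corollary 2.** *Suppose the action sets are polytopes, and let*
$$H=\min\big\{T,\ S+F+((S+F)F)^{1/(2-2\alpha)}\big\}.$$
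*Under every $(S,F)$-attack, MSA has $\sum_{t\le T}\mathrm{Err}_t=\tilde O(T^{1-2\alpha}+H)$. For every $\alpha$-efficient dynamics, some game and single-agent $(S,F)$-attack give $\sum_{t\le T}\mathrm{Err}_t\ge cH-KT^{1-2\alpha}$.*

A sign-blind budget $T^\rho$ lies between the budgets $(T^\rho/2,T^\rho/2)$ and $(T^\rho,T^\rho)$. Cumulative error $\tilde O(T^{1-2\alpha})$ can therefore be guaranteed exactly when $\rho\le(1-\alpha)(1-2\alpha)$. At $\alpha=1/4$ this threshold is $3/8$, where the previous bounds were $1/4$ and $5/12$. For subsidies alone the threshold is $1-2\alpha$.

## 5 Discussion

A planner who can only pay cannot count on moving fast learners away from equilibrium with a sublinear budget. This is a worst-case statement over dynamics, and particular algorithms may be much easier to steer.

Our results have several limits. MSA needs a common timetable, and we make no claim about its computational cost or its regret against arbitrary opponents. Our constants depend on the action sets, and the logarithms are not optimized. The exact error rate on curved sets remains open. Finally, our attacks use the horizon to choose their offset. An attacker who must respect polynomial budgets on every prefix of an infinite run is still subject to Theorem 2, but may be strictly weaker.

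## References

W. Ba, T. Lin, J. Zhang, and Z. Zhou. Doubly optimal no-regret online learning in strongly monotone games with bandit feedback. arXiv:2112.02856, 2024.

I. Bogunovic, A. Losalka, A. Krause, and J. Scarlett. Stochastic linear bandits robust to adversarial attacks. *AISTATS*, 2021.

M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave N-person games. *NeurIPS*, 2018.

Y. Cheng, F. Yao, X. Liu, and H. Xu. Learning from imperfect human feedback: a tale from corruption-robust dueling. arXiv:2405.11204, 2024.

Z. Feng, D. C. Parkes, and H. Xu. The intrinsic robustness of stochastic bandits to strategic manipulation. *ICML*, 2020.

G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13, 1963.

J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

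O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

D. Monderer and M. Tennenholtz. K-implementation. *Journal of Artificial Intelligence Research*, 21, 2004.

R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

M. Tang, M. Abdelgalil, and J. I. Poveda. The deceptive bandit problem: exploratory coupling and the fragility of multi-agent learning. arXiv:2610.09120, 2026.

F. Yao, Y. Cheng, E. Wei, and H. Xu. Single-agent poisoning attacks suffice to ruin multi-agent learning. *ICLR*, 2025.

B. H. Zhang et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

# Appendix

## A Proofs for Section 3

All our attacks follow one scheme. Suppose that adding a function $\phi$ to $u_k$ produces a game in $\Gamma(\beta,L)$, with NE $\tilde x$. Let $z^{(t)}$ be the unattacked run in this *simulated game*, and put $V=8CT^{1-2\alpha}$. By Markov's inequality, the event
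$$\mathcal E=\Big\{\sum_{t\le T}\|z^{(t)}-\tilde x\|^2\le V\Big\}$$
has probability at least $3/4$.

**Lemma 1.** *Suppose that, with probability at least $1/2$, both $\sum_{t\le T}\phi(z^{(t)})^+\le S$ and $\sum_{t\le T}\phi(z^{(t)})^-\le F$. Then some $(S,F)$-attack on agent $k$ has*
$$\mathrm{Err}_t\ge\tfrac14\|\tilde x-x^*\|^2-Ct^{-2\alpha}\qquad(t\le T).$$

*Proof.* Add $\phi(x^{(t)})$ in each round, and stop permanently just before either budget would be exceeded. Couple the attacked run with $z^{(t)}$ by using the same noise and the same agent randomness. On the stated event the two runs agree through round $T$. On that event, use $\|z^{(t)}-x^*\|^2\ge\frac12\|\tilde x-x^*\|^2-\|z^{(t)}-\tilde x\|^2$, and take expectations. ∎

### A.1 Proof of Theorem 1

**Part 1.** Let $\lambda=\frac14\min\{\beta'-\beta,L-L'\}$. Choose $\delta_0\in(0,\lambda]$ so that the closed ball of radius $\delta_0/\beta$ around $x^*$ consists of interior points. Let $e$ be a unit vector supported on agent $k$'s coordinates.

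For $0\le\delta\le\delta_0$, let $\tilde x$ be the NE after adding $\delta\langle e,x\rangle$ to $u_k$. Adding the two equilibrium inequalities gives $\|\tilde x-x^*\|\le\delta/\beta$. Both equilibria are thus interior, so $v(x^*)=0$ and $v(\tilde x)=-\delta e$. It follows that
$$\|\tilde x-x^*\|\ge\delta/L.\tag{1}$$

Write $s=\langle e,x-\tilde x\rangle\in[-1,1]$, and take $\phi(x)=\varphi(s)$ with $\varphi'(0)=\delta$ and $|\varphi''|\le2\lambda$. The new field is $v+\varphi'(s)e$. It satisfies Definition 1 by the choice of $\lambda$, and it vanishes at $\tilde x$. So the simulated game lies in $\Gamma(\beta,L)$ and has NE $\tilde x$. On $\mathcal E$, the values $s_t$ of $s$ along the run satisfy $\sum_ts_t^2\le V$.

We may assume $S\ge F$, because replacing $\varphi(s)$ by $-\varphi(-s)$ exchanges the two budgets in the estimates below.

*The additive term.* If $S<4\lambda V$, then $(S+F)/T\le KT^{-2\alpha}$ and there is nothing to prove for this term. Otherwise take
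$$\varphi(s)=\lambda\Big(s+\frac{\delta}{2\lambda}\Big)^2,\qquad\delta^2=\min\{\delta_0^2,\lambda S/T\}.$$
There are no fines. On $\mathcal E$ the subsidies total at most $2\lambda V+T\delta^2/(2\lambda)\le S$.

*The product term.* For $F>0$, take
$$\varphi(s)=b+\delta s,\qquad b=\frac S{4T},\qquad\delta^2=\min\Big\{\delta_0^2,\frac{2bF}V\Big\}=\min\Big\{\delta_0^2,\frac{SF}{16CT^{2-2\alpha}}\Big\}.$$
Since $\delta|s|\le b+\delta^2s^2/(4b)$, we have
$$\varphi^-\le\frac{\delta^2s^2}{4b},\qquad\varphi^+\le2b+\frac{\delta^2s^2}{4b}.$$
On $\mathcal E$ the fines total at most $F/2$, and the subsidies at most $S/2+F/2\le S$.

Apply Lemma 1 and (1) to the better of the two constructions.

**Part 2.** Give each agent $i\ne k$ the utility $-\frac\beta2\|x_i-o_i\|^2$ for some $o_i\in\mathcal X_i$. Choose an interior point $o$ of $\mathcal X_k$ and a nearest boundary point $o'$, and put $e=(o-o')/\|o-o'\|$. A supporting hyperplane at $o'$ is tangent to the inscribed ball centered at $o$. Hence $\langle e,x_k-o'\rangle\ge0$ on $\mathcal X_k$.

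Set
$$u_k=-\tfrac\beta2\|x_k-o'\|^2+\beta\delta\langle e,x_k-o'\rangle,\qquad\phi=-\beta\delta\langle e,x_k-o'\rangle\le0,$$
where $\delta=\min\{\|o-o'\|,\,F/(\beta\sqrt{TV})\}$. Both games belong to $\Gamma(\beta,L)$. Agent $k$'s equilibrium action is $o'+\delta e$ in the true game and $o'$ in the simulated game. On $\mathcal E$, Cauchy–Schwarz bounds the fines by $\beta\delta\sqrt{TV}\le F$. Lemma 1 completes the proof. ∎

### A.2 Proof of Proposition 1

The dynamics is $\alpha$-efficient by Jensen's inequality. Use $\varphi=b+\delta s$ with $b=S/(4T)$, as above. With probability at least $3/4$, we have $\sum_t|s_t|^p\le V_p:=KT^{1-p\alpha}$.

Since $\delta|s|\le b+(\delta|s|)^p/b^{p-1}$, both budgets are respected on that event when
$$\delta^p=\min\{\delta_0^p,\ b^{p-1}F/(2V_p)\}.$$
The second entry equals $cT^{(p-1)\rho_S+\rho_F-p(1-\alpha)}\ge c$. Apply Lemma 1 and (1). ∎

### A.3 Proof of Proposition 2

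Treat the other agents as in Theorem 1(2). Let the simulated utility of agent $k$ be $-\frac\beta2\|x_k\|^2$, so that $\tilde x_k=0$.

For some $\delta=cT^{-2/(d-2)}\le1/2$, the unit sphere of $\mathbb R^{d-1}$ contains $4T$ points $\theta$ with pairwise squared distances at least $8\delta$. The corresponding sets
$$B_\theta=\{(y_0,y)\in\mathcal X_k:\langle\theta,y\rangle>(1-\delta)y_0\}$$
are disjoint. Indeed, a common point would give $\|\theta+\theta'\|>2(1-\delta)$, and hence $\|\theta-\theta'\|^2<8\delta$. The simulated run visits at most $T$ of these sets. Fix a $\theta$ whose set is visited with probability at most $1/4$.

Let $g_\theta=\frac13(-(1-\delta),\theta)$, and let the true utility be $-\frac\beta2\|x_k\|^2+\beta\langle g_\theta,x_k\rangle$. Its gradient has norm at most $2\sqrt2\beta/3<L$, so the game belongs to $\Gamma(\beta,L)$. Its maximizer is the projection of $g_\theta$ onto $\mathcal X_k$, namely $\frac\delta6(1,\theta)$. Thus $\|x^*-\tilde x\|^2=\delta^2/18$.

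The corruption $\phi=-\beta\langle g_\theta,x_k\rangle$ is nonnegative outside $B_\theta$. With probability at least $1/2$, the run avoids $B_\theta$ and $\mathcal E$ holds. In that case there are no fines, and the subsidies total at most $\beta\sqrt{TV}\le KT^{1-\alpha}$. Apply Lemma 1. ∎

## B Technical Details for Section 4

### B.1 Specification of MSA

We use the following form of Rockafellar's (1969) conformal decomposition.

**Lemma 2.** *For every polytope $X\subset\mathbb R^d$, there are a finite set $\mathcal D$ of unit vectors and a number $\kappa\ge1$ with the following property. Whenever $x,x+w\in X$, one can write $w=\sum_{l=1}^ds_lz_l$ with $z_l\in\mathcal D$, $0\le s_l\le\kappa\|w\|$ and $x+s_lz_l\in X$.*

*Proof.* Write $X=\{y:By\le b\}$. The matrix $B$ is injective because $X$ is bounded. Prescribing a weak sign for every coordinate of $Bw$ defines finitely many pointed polyhedral cones, which cover $\mathbb R^d$. Let $\mathcal D$ consist of the unit generators of their extreme rays.

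Carathéodory's theorem decomposes $w$ into at most $d$ terms within a cone containing it. Each coordinate of $B(s_lz_l)$ then lies between $0$ and the same coordinate of $Bw$. This gives $x+s_lz_l\in X$ and $\|B(s_lz_l)\|\le\|Bw\|$. Take $\kappa$ to be the condition number of $B$. ∎

**Directions.** Agent $i$ fixes two objects in advance:

- a finite set $\mathcal D$ of unit vectors, containing the signed coordinate vectors and, if $\mathcal X_i$ is a polytope, the vectors of Lemma 2;
- a dense sequence $y_0,y_1,\dots$ in $\mathcal X_i$, with $y_0,\dots,y_{d_i}$ affinely independent.

The agent maintains a *center* $x\in\mathcal X_i$. The list $\mathcal D_j$ consists of $\mathcal D$ and the vectors $y_l-x$ for $0\le l\le d_i+j$. Its length is $J+j$, for a constant $J$. For $z\in\mathcal D_j$, let
$$s_z=\max\{s\in[0,1]:x+sz\in\mathcal X_i\}.$$

Let $\Pi$ denote Euclidean projection onto $\mathcal X_i$. For Theorem 2(3), it denotes projection onto $\mathcal Y_i$, and the center starts in $\mathcal Y_i$. The step size $\eta\in(0,1]$ is a constant chosen in B.3.

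**Algorithm 1: One turn with parameter $N$.** Put $M=\lfloor\alpha\log N\rfloor$. For $0\le m\le M$, put $r_m=2^{m-M}$ and $\omega_m=(1+\min\{m,M-m\})^2$.

1. Play $x$ for $N$ rounds, and let $Y_0$ be the mean observation.
2. For the levels $m=0,\dots,M$:
   - A *cell* is a pair $(j,z)$ with $0\le j\le M-m$ and $z\in\mathcal D_j$. Its scale, probe and size are
   $$R=2^jr_m,\qquad w=\min\{R,s_z\}\,z,\qquad n_{m,j}=\Big\lceil\frac{N}{\omega_m4^j(1+j)^3}\Big\rceil.$$
   - For every cell, play $x+w$ exactly $n_{m,j}$ times, with all rounds of the level in a fresh uniformly random order. Let $Y$ be the cell's mean observation.
   - Accept if some $\hat g$ with $\|\hat g\|\le L$ satisfies $\|\Pi(x+\eta\hat g)-x\|\le r_m$ and, for every cell of the level,
   $$|Y-Y_0-\langle\hat g,w\rangle|\le(L+2)R^2.$$
   - On acceptance, take the lexicographically least such $\hat g$. Play $x$ in all rounds reserved for later levels, and return $q=\Pi(x+\eta\hat g)-x$.
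3. If no level accepts, return $q=0$.

**Timetable.** In epoch $\nu=0,1,\dots$, each agent takes one turn with parameter $N_\nu=\lceil(1+\gamma)^\nu\rceil$, where $\gamma=\eta\beta/8$. The other agents meanwhile play their centers. At the end of the epoch, every agent adds its returned step to its center. All turn lengths are deterministic.

We have $\omega_m4^j(1+j)^3\le(1+\log N)^5\sqrt N\le KN$, so rounding changes $n_{m,j}$ by at most a constant factor. The sums $\sum_m\omega_m^{-1}$ and $\sum_j(J+j)/(1+j)^3$ are bounded. Hence a turn lasts between $N$ and $KN$ rounds.

Level $m$ has at least $N/\omega_m$ rounds, and its squared probe lengths sum to at most $Kr_m^2N/\omega_m$. Therefore, at any fixed round reserved for level $m$,
$$\mathbb E\big[\|w\|^2\mid\text{level }m\text{ is played}\big]\le Kr_m^2.\tag{2}$$

### B.2 Accuracy of One Turn

Corruption after round $T$ cannot affect $\mathrm{Err}_T$, so we set it to zero. The budgets $S,F$ then bound the corruption in every turn. To treat all claims together, define
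$$\Psi(N)=\begin{cases}N^{-2\alpha}&\text{without attack},\\ \Phi_N((S+F)F)&\text{for part 1},\\ \varepsilon+K_\varepsilon\Phi_N((S+F)F)&\text{for part 2},\\ \Phi_N(SF)&\text{for part 3},\end{cases}$$
where $\varepsilon\in(0,1]$ and $K_\varepsilon\ge1$ is sufficiently large.

Fix a turn of agent $i$. Let $g$ be the value of $v_i$ at the profile of centers, and let $\bar q=\Pi(x+\eta g)-x$ be the exact step. Expectations and probabilities in this subsection are conditional on the history before the turn.

**Lemma 3.** *There are constants $K_0,K$, independent of $\eta$ and $\varepsilon$, such that*
$$\mathbb E\|q-\bar q\|^2\le K_0\eta^2\|\bar q\|^2+K\Psi(N)$$
*and, for every level $m$,*
$$r_m^2\Pr(\text{level }m\text{ is played})\le4\|\bar q\|^2+K\Psi(N).$$

*Proof.* **Step 1: Noise and corruption.** Let $\bar\xi,\bar c$ be the mean noise and mean corruption in a cell, and let $\bar\xi_0,\bar c_0$ be those of the baseline $Y_0$. Define
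$$Z^2=1+r_0^{-4}\bar\xi_0^2+\sum_{\text{played cells}}\big(2^m\bar\xi/R^2\big)^2,$$
where the sum runs over all played levels.

We have $N^{-\alpha}\le r_0\le2N^{-\alpha}$, so $1/N\le r_0^4$. Whether a cell is played, and in which rounds, is independent of the noise in its level. Its expected contribution to $Z^2$ is therefore at most $(1+m)^2(1+j)^34^{-m-j}$. Summing with multiplicity $J+j$ gives $\mathbb EZ^2\le K$. In every played cell at radius $r=r_m$,
$$|\bar\xi-\bar\xi_0|\le2Z(r_0/r)R^2.\tag{3}$$

Put $a=(S+F)/N$ and $\ell(r)=(1+\log(1/r))^5$. Since $1/n_{m,j}\le\ell(r)R^2/(Nr^2)$,
$$\bar c_0-\bar c\le\frac SN+\frac{\ell(r)F}{Nr^2}R^2,\qquad\bar c-\bar c_0\le\frac FN+\frac{\ell(r)S}{Nr^2}R^2.\tag{4}$$
In particular, $|\bar c-\bar c_0|\le a\ell(r)R^2/r^2$.

Set $\tau^2=4Z^2r_0^2+\Lambda(a)$. Then $\mathbb E\tau^2\le K\Psi(N)$, and
$$a\ell(r)\le\Lambda(a)\le\tau^2\qquad\text{whenever }r\ge a.\tag{5}$$

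**Step 2: The radius stays small.** Suppose a played level has $r\ge\max\{\tau,\|\bar q\|\}$. Then $r\ge r^2\ge a$. By (3)–(5), noise and corruption each change $Y-Y_0$ by at most $R^2$. The Taylor remainder is at most $LR^2/2$. Hence $\hat g=g$ passes the test, and the level accepts.

Since $r_0\le\tau$ and the radii double, every played level satisfies
$$r\le2\max\{\tau,\|\bar q\|\}.\tag{6}$$
This proves the second claim of the lemma.

If no level accepts, then $\tau>1$, because $r_M=1\ge\|\bar q\|$. In that case $\|q-\bar q\|\le\tau$.

**Step 3: Consequences of acceptance.** Suppose the level of radius $r$ accepts. Put $h=\hat g-g$ and $A_0=2L+2+2Zr_0/r$. Then $\|h\|\le2L$ and $A_0r\le K(r+\tau)$. By the test, Taylor's theorem and (3), every cell of this level satisfies
$$|\langle h,w\rangle-(\bar c-\bar c_0)|\le A_0R^2.\tag{7}$$

The probes with $j=0$ include $r(y_l-x)$ for $0\le l\le d_i$. The differences $y_l-y_0$ form a fixed basis, so (7) gives
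$$r\|h\|\le K\big(A_0r^2+a\ell(r)\big).\tag{8}$$
If $r\ge a$, apply (5) to (8). If $r<a$, use $r\|h\|\le2La\le2L\tau^2$. In both cases,
$$r\|h\|\le K(r^2+\tau^2).\tag{9}$$

If $a=0$, then (8) gives $\|h\|\le K(r+\tau)$. If $r\ge\tau$, then (9) gives the same bound. In these two cases, (6) and the nonexpansiveness of $\Pi$ yield
$$\|q-\bar q\|^2\le\eta^2\|h\|^2\le K_0\eta^2(\|\bar q\|^2+\tau^2).$$

It remains to treat $a>0$ and $r<\tau$. Here $\|q\|\le r<\tau$, so (9) gives $\langle h,q\rangle\le K\tau^2$. Projections are firmly nonexpansive and $\eta\le1$, so
$$\|q-\bar q\|^2\le\langle h,q-\bar q\rangle\le K\tau^2-\langle h,\bar q\rangle.$$
Since $\|\bar q\|^2\le2\tau^2+2\|q-\bar q\|^2$, for any $U\ge0$ we obtain
$$-\langle h,\bar q\rangle\le\tfrac14\|\bar q\|^2+U\quad\Longrightarrow\quad\|q-\bar q\|^2\le K\tau^2+2U.\tag{10}$$

**Step 4: Offset times curvature.** We stay in the case $r<\tau$. Put $A=A_0+\ell(r_0)F/(Nr^2)$. By (4) and (7), every cell satisfies $-\langle h,w\rangle\le S/N+AR^2$. We claim that, for every $j\ge0$, $z\in\mathcal D_j$ and $0\le s\le s_z$,
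$$-\langle h,sz\rangle\le S/N+4A(s^2+4^jr^2).\tag{11}$$

If $2^jr>1$, this follows from $\|h\|\le2L\le A$. Otherwise take the smallest scale $R\ge\max\{s,2^jr\}$. It is at most twice this maximum, and it has a cell with direction $z$. The vector $sz$ is that cell's probe multiplied by a number in $[0,1]$. This proves (11).

For $\delta\in(0,1]$, let $\theta=\delta/(4A)\le1$. Apply (11) to $\theta s$ and divide by $\theta$:
$$-\langle h,sz\rangle\le\delta s^2+\frac{4^{j+2}}{\delta}Q,\qquad Q:=\frac{AS}N+A^2r^2.\tag{12}$$

Define $W(P)=\tau^2+Za+(1+\log N)^{10}P/N^{2-2\alpha}$, so that $\mathbb EW(P)\le K\Phi_N(P)$. Using $A_0\le KZ$, $A_0r\le K\tau$ and $r\ge N^{-\alpha}$, we get
$$Q\le KW((S+F)F).$$
Starting from the second inequality in (4), the same argument gives
$$\langle h,sz\rangle\le\delta s^2+\frac{4^{j+2}}{\delta}Q',\qquad Q'\le KW((S+F)S).\tag{13}$$

**Step 5: The three geometries.** We now verify the hypothesis of (10).

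*Polytopes.* Decompose $\bar q=\sum_ls_lz_l$ by Lemma 2. We have $s_l\le s_{z_l}$, because each term is feasible and the diameter is at most $1$. Sum (12) over the terms, with $j=0$ and $\delta=1/(4d_i\kappa^2)$. This gives $U=KQ$.

*Convex sets.* Choose $j$, depending only on $\varepsilon$, such that $y_0,\dots,y_j$ form an $\varepsilon$-net of $\mathcal X_i$. Some $z=y_l-x\in\mathcal D_j$ satisfies $\|z-\bar q\|\le\varepsilon$, and it has $s_z=1$. Apply (12) with $s=1$ and $\delta=\varepsilon$. This gives $U=(2L+1)\varepsilon+4^{j+2}Q/\varepsilon$.

*Known interior region.* There is a constant $\mu\in(0,1]$ such that $s_z\ge\mu$ for every signed coordinate vector $z$ and every center in $\mathcal Y_i$. Write $\mu\bar q=\sum_ls_lz_l$ in signed coordinate vectors, with $s_l=\mu|\bar q_l|\le\mu$. We may apply (12) to the $z_l$, or (13) to the $-z_l$. With $j=0$ and $\delta=1/4$, this gives
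$$-\mu\langle h,\bar q\rangle\le\tfrac14\mu^2\|\bar q\|^2+64d_i\min\{Q,Q'\}.$$
Since $(S+F)\min\{S,F\}\le2SF$, we may take $U=KW(SF)$.

In each geometry, $U$ is bounded by a nonnegative random variable with mean at most $K\Psi(N)$. Combining the cases and taking expectations proves the lemma. ∎

### B.3 Proof of Theorem 2

Choose $\eta=\min\{1,\ \beta/(2L^2),\ \beta/(6K_0)\}$, with $K_0$ valid for all agents. From now on, $x$, $q$ and $\bar q$ denote the joint vectors in one epoch, $\Pi$ is the joint projection, and $D=\|x-x^*\|$.

**One epoch.** We have $x^*=\Pi(x^*+\eta v(x^*))$. Firm nonexpansiveness and Definition 1 give
$$\|x+\bar q-x^*\|^2+\|\eta(v(x)-v(x^*))-\bar q\|^2\le(1-2\eta\beta+\eta^2L^2)D^2.$$
The second term on the left is at least $\frac12\|\bar q\|^2-\eta^2L^2D^2$. Hence
$$\|x+\bar q-x^*\|^2+\tfrac12\|\bar q\|^2\le(1-\eta\beta)D^2.\tag{14}$$

Young's inequality with parameter $\eta\beta/2$ now gives
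$$\|x+q-x^*\|^2\le\Big(1-\frac{\eta\beta}2\Big)D^2-\tfrac12\|\bar q\|^2+\frac3{\eta\beta}\|q-\bar q\|^2.$$
Apply Lemma 3 to each agent. Since $3K_0\eta/\beta\le1/2$, the negative term absorbs the resulting multiple of $\|\bar q\|^2$. Writing $D_\nu$ for the distance in epoch $\nu$, we obtain
$$\mathbb ED_{\nu+1}^2\le(1-\eta\beta/2)\,\mathbb ED_\nu^2+K\Psi(N_\nu).\tag{15}$$

**Summing over epochs.** Suppose round $T$ lies in epoch $\bar\nu$. The bounds on turn lengths give $T=\Theta((1+\gamma)^{\bar\nu})$. For $N\le KT$, the monotonicity properties of $\Lambda$ give $\Psi(N)\le K(T/N)^2\Psi(T)$. By the choice of $\gamma$, the number $\zeta=(1-\eta\beta/2)(1+\gamma)^2$ is less than $1$. Unrolling (15),
$$\mathbb ED_{\bar\nu}^2\le KT^{-2}+K\Psi(T)\sum_{l\ge0}\zeta^l\le K\Psi(T).$$

**The played action.** The profile $x^{(T)}$ differs from the profile of centers by at most one probe $w$. By (2), the second claim of Lemma 3, and the bound $\|\bar q\|^2\le2D_{\bar\nu}^2$ from (14), we have $\mathbb E\|w\|^2\le K\Psi(T)$. Thus $\mathrm{Err}_T\le K\Psi(T)$.

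The four choices of $\Psi$ give $\alpha$-efficiency and parts 1–3, after rescaling $\varepsilon$ in part 2. ∎

### B.4 Proof of Corollary 2

Put $P=(S+F)F$. For the upper bound, sum Theorem 2(1) over $t\le T$, using also $\mathrm{Err}_t\le n$. The first two terms of $\Phi_t$ sum to $\tilde O(T^{1-2\alpha}+S+F)$. Since $2-2\alpha>1$, the third term is controlled by
$$\sum_{t\ge1}\min\{1,P/t^{2-2\alpha}\}\le KP^{1/(2-2\alpha)}.$$
The total is also at most $nT$.

For the lower bound, sum Theorem 1(1) over $T/2\le t\le T$, for a fixed separable quadratic game satisfying its hypotheses. This gives $c\min\{T,S+F\}-KT^{1-2\alpha}$.

If $P<1$, the remaining term of $H$ is absorbed by $KT^{1-2\alpha}$. Otherwise put $T_0=\min\{T,\lfloor P^{1/(2-2\alpha)}\rfloor\}$. One of $SF$ and $F^2$ is at least $T_0^{2-2\alpha}/2$. Run the corresponding attack of Theorem 1 with horizon $T_0$, and then stop. The cumulative error is at least $cT_0-KT^{1-2\alpha}$. Taking the better of the two attacks proves the claim. ∎
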